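\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dW}{d_{W}}
\newcommand{\dTV}{d_{TV}}
\newcommand{\ii}{\mathrm{i}}

\title{Berry--Ess\'een bounds for the fractional Vasicek process\\ with unknown Hurst index and volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $dX_t=a(b-X_t)\,dt+\sigma\,dB^H_t$ be observed with step $\Delta_n\to0$ up to time $T_n\to\infty$. For known $H$ and $\sigma$, Douissi obtained Wasserstein bounds for moment estimators of $a$ and $b$. These bounds contain discretization terms, and the one for $a$ requires $H<\frac34$. We construct moment estimators that use neither $H$ nor $\sigma$. Divided by their finite-sample standard errors, they satisfy a joint Berry--Ess\'een bound of order $T_n^{-1/2}$, in total variation and in Wasserstein distance, for every $H\in(0,1)$. There is no discretization term and no relation between $\Delta_n$ and $T_n$. With standard errors computed from the data, the rates are $T_n^{-1/2}$ for $a$ and $T_n^{-1}\log^2T_n$ for $b$. The estimator of $b$ is rate optimal for every mesh, and the asymptotic variance for $a$ can be brought arbitrarily close to the maximum likelihood value $2a$. We also find the exact joint rate for Douissi's estimators when $b\ne0$. It is slower than $T_n^{-1/2}$ for every $H\ne\frac12$.

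\medskip
\noindent\textbf{Keywords:} fractional Vasicek process; unknown Hurst index; Berry--Ess\'een bounds; total variation; studentization; high-frequency observations.

\noindent\textbf{MSC 2020:} 60F05; 60G22; 62F12; 62M09.
\end{abstract}

\section{Introduction}\label{sec:intro}

Vasicek's model \cite{Vasicek} describes a quantity that is pulled at speed $a>0$ towards a level $b\in\R$. Its fractional version,
\begin{equation}\label{eq:model}
X_0=0,\qquad dX_t=a(b-X_t)\,dt+\sigma\,dB^H_t,
\end{equation}
is driven by a fractional Brownian motion $B^H$ of index $H\in(0,1)$ and is a standard model of log-volatility \cite{GJR,WXY}. In that application $H$ and $\sigma>0$ have to be estimated from the same data as the drift. We observe $X$ at $t_i=i\Delta_n$, $0\le i\le n$, and assume only that $\Delta=\Delta_n\to0$ and $T=T_n=n\Delta_n\to\infty$.

Our starting point is the work of Douissi \cite{Douissi}, where $\sigma=1$ and $H$ is known. Her estimators $\hat b_n$ and $\hat a_n$ are the empirical mean and a power of the empirical variance. By \cite[Theorem~5.7]{Douissi}, the Wasserstein distances from their normalized errors to the Gaussian limits are at most constant multiples of
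\begin{equation}\label{eq:old}
\begin{aligned}
&T^{-1/2+(2H-1)_+}+\Delta^{\min\{H+1/2,\,1\}}&&\text{for $\hat a_n$, if }H<\tfrac34,\\
&T^{-H}+T^{(1/2-H)_+}\Delta^{\min\{H+1/2,\,1\}}&&\text{for }\hat b_n.
\end{aligned}
\end{equation}
For centered models, high-frequency bounds are due to Douissi et al.~\cite{DEKN} and to Es-Sebaiy and Chen \cite{EC}. For covariances decaying like $t^{2H-2}$, the latter obtain the rate $\Delta+T^{-1/2}+T^{4H-3}$ in the Kolmogorov and Wasserstein distances. Their total variation bound for the empirical second moment has an additional term $T^{-1/4}$. For a continuous record, see Chen and Cheng \cite{CC} and the expansion of Tudor and Yoshida \cite{TY}. These works estimate the drift with the law of the noise known.

When $H$ and $\sigma$ are unknown, Brouste and Iacus \cite{BI} and Wang et al.~\cite{WXY} first estimate them from second differences, following Istas and Lang \cite{IL}, and then match the stationary variance. At a fixed step, all the parameters are estimated by moments in Barboza and Viens \cite{BV} and Haress and Hu \cite{HH}, and by maximum likelihood in Takabatake et al.~\cite{TYZ}. These papers prove limit theorems. Edgeworth expansions are known for likelihood estimators of a fixed stationary Gaussian sequence \cite{LRZ}. We know of no Berry--Ess\'een bound for the drift of \eqref{eq:model} at high frequency with $H$ unknown.

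Our estimators $(\tilde a_n,\tilde b_n)$ combine three known devices. The first is differencing, which Es-Sebaiy and Viens \cite{EV} and Barboza and Viens \cite{BV} used at a fixed step to weaken long memory. The second is the two-scale estimator of $H$ from \cite{IL}, and the third is Hansen's optimal weighting \cite{Hansen}. We take second differences at the lags $\Delta$ and $2\Delta$ and at some lags of order one, and we solve the moment equations exactly, so that no discretization bias arises. The results are as follows.
\begin{itemize}
\item \emph{Unknown $H$ and $\sigma$.} For every $H\in(0,1)$, the standardized pair is within $CT^{-1/2}$ of the standard Gaussian law on $\R^2$, in a distance that dominates total variation and Wasserstein distance. After studentization the rates are $T^{-1/2}$ for $a$ and $T^{-1}\log^2T$ for $b$ (Theorem~\ref{thm:main}). The mesh, which appears in both lines of \eqref{eq:old}, appears in none of these bounds.
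\item \emph{Optimality.} With enough lags, the asymptotic variance of $\tilde a_n$ is arbitrarily close to $2a$, that of the maximum likelihood estimator from a continuous record with known $H$ \cite{TXY}. For $H\ne\frac12$ it is then smaller than that of $\hat a_n$ (Proposition~\ref{prop:eff}). No estimator of $b$ converges faster than $\tilde b_n$ (Proposition~\ref{prop:minimax}).
\item \emph{The estimators of \cite{Douissi}.} The discretization terms in \eqref{eq:old} can be replaced by $\Delta^{1+2H}$ and $T^{1-2H}\Delta^{1+2H}$, which for $H\le\frac12$ are their squares. For $b\neq0$ the resulting joint bound is of exact order (Theorem~\ref{thm:old}).
\end{itemize}
Theorem~\ref{thm:main} changes both the estimators of \cite{Douissi} and their normalization, and both changes are needed. Theorem~\ref{thm:old} shows that the original pair does not reach $T^{-1/2}$ when $H\ne\frac12$ and $b\ne0$. Proposition~\ref{prop:minimax} shows that on coarse grids no estimator of $b$ attains the rate $T^{H-1}$ uniformly in $b$.

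Section~\ref{sec:prelim} gives the tools for normal approximation. Section~\ref{sec:new} constructs the estimators and proves the main theorem. Section~\ref{sec:old} returns to $(\hat a_n,\hat b_n)$. Two technical proofs are placed in the Appendix.

\section{Preliminaries}\label{sec:prelim}

All estimates are asserted for $n$ large. The constants $c,C>0$ may depend on the parameters and on the lags chosen in Section~\ref{sec:new}, but not on $n$. We write $x\asymp y$ for $cy\le x\le Cy$. The operator norm of a matrix is $\|A\|$, and $\|Y\|_p=(\E|Y|^p)^{1/p}$.

\subsection{The stationary solution}

Put $\gamma=\log(\sigma^2(4-4^H))$ and $\theta=(a,H,\gamma)\in\Theta=(0,\infty)\times(0,1)\times\R$. The solution of \eqref{eq:model} is
\begin{equation}\label{eq:XZ}
X_t=b+Z_t-e^{-at}(b+Z_0),\qquad Z_t=\sigma\int_{-\infty}^te^{-a(t-s)}dB^H_s .
\end{equation}
By \cite{CKM}, $Z$ is a centered stationary Gaussian process with covariance
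\[
\rho_\theta(t)=\int_\R e^{\ii t\lambda}f_\theta(\lambda)\,d\lambda,\qquad
f_\theta(\lambda)=\sigma^2c_H\frac{|\lambda|^{1-2H}}{a^2+\lambda^2},\qquad c_H=\frac{\Gamma(2H+1)\sin\pi H}{2\pi}.
\]
Moreover $|\rho_\theta(t)|\le C(1+|t|)^{2H-2}$, and the decay is exponential if $H=\frac12$. We omit the index $\theta$ at the true parameter. The constant $c_H$ satisfies
\begin{equation}\label{eq:cH}
c_H\int_\R|e^{\ii t\lambda}-1|^2|\lambda|^{-1-2H}d\lambda=|t|^{2H}.
\end{equation}

Let $I=[-\pi/\Delta,\pi/\Delta]$ and $f^\Delta(\lambda)=\sum_{p\in\mathbb Z}f(\lambda+2\pi p/\Delta)$. Then $\rho(k\Delta)=\int_Ie^{\ii k\Delta\lambda}f^\Delta(\lambda)d\lambda$ for $k\in\mathbb Z$. For $\lambda\in I$ and $p\ne0$ we have $|\lambda+2\pi p/\Delta|\asymp|p|/\Delta$. Hence
\begin{equation}\label{eq:alias}
f^\Delta(\lambda)-f(\lambda)\asymp\Delta^{1+2H},\qquad f^\Delta(\lambda)\le C|\lambda|^{-1-2H}\qquad(\lambda\in I).
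\end{equation}

Set $w(u)=|e^{\ii u}-1|^4=4|e^{\ii u}-1|^2-|e^{2\ii u}-1|^2$. The variance of a second difference of $Z$ is
\begin{equation}\label{eq:V}
\begin{gathered}
V_\theta(h):=\E(Z_{2h}-2Z_h+Z_0)^2=\int_\R w(h\lambda)f_\theta(\lambda)\,d\lambda=e^\gamma h^{2H}v(H,ah),\\
v(H,x):=\frac{c_H}{4-4^H}\int_\R\frac{w(u)|u|^{1-2H}}{x^2+u^2}\,du .
\end{gathered}
\end{equation}
By \eqref{eq:cH}, $v(H,0)=1$. Also $\partial_xv<0$ for $x>0$, and $v\to0$ as $x\to\infty$. Since $w(u)|u|^{-3-2H}$ is integrable for every $H\in(0,1)$,
\begin{equation}\label{eq:vsmall}
1-v(H,x)=\frac{c_H\,x^2}{4-4^H}\int_\R\frac{w(u)|u|^{-1-2H}}{x^2+u^2}\,du=O(|x|^2).
\end{equation}
These formulas extend holomorphically to a small complex neighbourhood of $\theta$. The bound \eqref{eq:vsmall} with $x=ah$ is uniform there, because $|x^2+u^2|\ge u^2$ when $\operatorname{Re}x^2\ge0$.

\subsection{Distances and normal approximation}

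Let $N_d$ be a standard Gaussian vector in $\R^d$ and $N=N_1$. We write $\varphi$ for the standard Gaussian density in any dimension. We work with the weighted total variation distance
\[
\D(Y,Y')=\sup\bigl\{|\E g(Y)-\E g(Y')|:\ g\text{ Borel},\ |g(y)|\le1+|y|^3\bigr\}.
\]
It dominates the total variation distance $\dTV$, hence the Kolmogorov distance. It also dominates the Wasserstein distance $\dW$, since $|g(y)-g(0)|\le|y|$ for $1$-Lipschitz $g$. If $G$ is Gaussian, differentiating its density in the mean and variance gives
\begin{equation}\label{eq:gauss}
\D(G,N)\le C\bigl(|\E G|+|\Var G-1|\bigr)\qquad\text{when }|\E G|+|\Var G-1|\le\tfrac12 .
\end{equation}
As in \cite{NP15}, lower bounds will be deduced from moments.

\begin{lemma}\label{lem:lower}
Let $K\ge1$ and let $Y$ be real, with $\D(Y,N)\le K\varepsilon$ and $|\E Y|+|\E Y^2-1|\ge\varepsilon/K$. Then $\dTV(Y,N)$ and $\dW(Y,N)$ are at least $c_K\varepsilon$, where $c_K>0$ depends only on $K$.
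\end{lemma}

\begin{proof}
Choose $j\in\{1,2\}$ with $|\E Y^j-\E N^j|\ge\varepsilon/(2K)$. Put $M=4K^2$ and $g(y)=((y\wedge M)\vee(-M))^j$. Since $|y^j-g(y)|\le|y|^3/M$, we get $|\E g(Y)-\E g(N)|\ge\varepsilon/(4K)$. Finally, $g$ is bounded by $M^2$ and is $2M$-Lipschitz.
\end{proof}

\subsection{Gaussian polynomials of degree two}

The vector $(Z_{t_0},\dots,Z_{t_n})$ is a linear image of a standard Gaussian vector $\xi$. A polynomial of degree at most two in $\xi$ has the form $\mu+\mathsf v\cdot\xi+\xi^\top A\xi-\tr A$, with $A$ symmetric. Its squared $L^2$ norm is $\mu^2+|\mathsf v|^2+2\tr A^2$. By hypercontractivity \cite[Chapter~2]{NP12}, its $L^p$ norm is at most $C_p$ times its $L^2$ norm.

Fix $q\ge1$ and let $\eta=\eta_n\to0$. We call a sequence of random vectors $W=(U,G)\in\R^q\times\R$ \emph{$\eta$-regular} if $G$ is affine in $\xi$, if $U_j=\xi^\top A_j\xi-\tr A_j+R_j$ with $A_j$ symmetric and $R_j$ of degree at most two, and if for all $j,l$
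\[
\|A_j\|+\|R_j\|_2+|2\tr(A_jA_l)-\delta_{jl}|+|\E G|+|\Var G-1|\le C\eta .
\]

\begin{proposition}[Densities]\label{prop:density}
If $W$ is $\eta$-regular, then for every $M$ and all large $n$ it has a $C^1$ density $p_W$, and
\[
|(p_W-\varphi)(x)|+|\nabla(p_W-\varphi)(x)|\le C_M\,\eta\,(1+|x|)^{-M},\qquad x\in\R^{q+1}.
\]
\end{proposition}

Convergence of densities on Wiener chaos is studied in \cite{HLN,HMP,ENP}. The version needed here is proved directly in Appendix~\ref{app:density}. The next lemma transfers it to nonlinear statistics. Part (a) uses the change of variables of Bhattacharya and Ghosh \cite{BG}.

\begin{lemma}\label{lem:delta}
Let $W=(U,G)$ be $\eta$-regular. Let $Y=Y_n$ take values in $\R^d$, with $\E|Y|^6\le C\eta^{-K}$ for a fixed $K$.
\begin{enumerate}
\item[(a)] Let $\mathcal B=\{|x|\le\eta^{-1/4}\}$. Suppose that $Y=LW+R(W)$ on $\{W\in\mathcal B\}$, where $LL^\top=I_d$ and $R$ is $C^1$ with $|R(x)|+\|DR(x)\|\le C\eta(1+|x|)^2$ on $\mathcal B$. Then $\D(Y,N_d)\le C\eta$.
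\item[(b)] Let $d=1$ and $\eta\le\zeta\le\eta^{1/2}$. Suppose that $Y=Ge^{\ell(U)}$ on $\{|U|\le\eta^{-1/4}\}$, where $\ell(0)=0$, $|\nabla\ell(u)|\le C\zeta$ and $\|\nabla^2\ell(u)\|\le C\zeta^2$ for $|u|\le\eta^{-1/4}$. Then $\D(Y,G)\le C\zeta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|g(y)|\le1+|y|^3$. All moments of $W$ are bounded, so $\Prob(W\notin\mathcal B)=O(\eta^M)$ for every $M$. By Cauchy--Schwarz, any event contained in $\{W\notin\mathcal B\}$ contributes $O(\eta^2)$ to $\E g(Y)$, and in case (b) also to $\E g(G)$.

(a) Put $S(x)=x+L^\top R(x)$, so that $Y=LS(W)$ on $\{W\in\mathcal B\}$. On $\mathcal B$ we have $|R|+\|DR\|\le C\eta^{1/2}$. Thus $S$ is injective on $\mathcal B$, and $S(\mathcal B)\supset\frac12\mathcal B$ by the contraction principle. Since $\eta(1+|x|)^3\le1$ on $\mathcal B$,
\[
|\varphi(S(x))\det DS(x)-\varphi(x)|\le C\eta(1+|x|)^3\varphi(x).
\]
Together with Proposition~\ref{prop:density}, this gives
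\begin{align*}
\E g(Y)&=\int_{\mathcal B}g(LS(x))\,\varphi(S(x))\det DS(x)\,dx+O(\eta)\\
&=\int_{S(\mathcal B)}g(Ly)\varphi(y)\,dy+O(\eta)=\E g(N_d)+O(\eta).
\end{align*}

(b) For $|u|\le\eta^{-1/4}$ we have $|\ell(u)|\le C\zeta|u|\le1$. For a function $k$ of $x=(u,y)$, put $\mathcal Tk(u,y)=e^{-\ell(u)}k(u,e^{-\ell(u)}y)-k(u,y)$. Then
\[
\E g(Y)-\E g(G)=\int_\R g(y)\int_{|u|\le\eta^{-1/4}}\mathcal Tp_W(u,y)\,du\,dy+O(\eta^2).
\]
Proposition~\ref{prop:density} and the mean value theorem give $|\mathcal T(p_W-\varphi)(x)|\le C_M\eta\zeta(1+|x|)^{-M}$ for every $M$. Taylor's formula gives
\[
\mathcal T\varphi(u,y)=\varphi(u,y)(y^2-1)\,\nabla\ell(0)\cdot u+O\bigl(\zeta^2(1+|x|)^{-M}\bigr).
\]
The first term is odd in $u$ and integrates to zero.
\end{proof}

\section{Discrete-time observations with unknown $H$ and $\sigma$}\label{sec:new}

\subsection{The estimators}

Fix $r\ge1$ and distinct lags $h_1,\dots,h_r>0$. The choice $r=1$, $h_1=1$ is allowed; further lags only reduce the variance. Put
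\[
k_{-1}=1,\qquad k_0=2,\qquad k_j=\lceil h_j/\Delta\rceil\quad(1\le j\le r),\qquad n_j=n+1-2k_j .
\]
For $-1\le j\le r$ define
\[
\delta_jX_i=X_{t_{i+2k_j}}-2X_{t_{i+k_j}}+X_{t_i},\qquad \hat V_j=\hat V_j(X)=\frac1{n_j}\sum_{i=0}^{n_j-1}(\delta_jX_i)^2 .
\]

\paragraph{A pilot estimator.} We solve the three equations $V_\theta(k_j\Delta)=\hat V_j$, $j=-1,0,1$. To specify a root, introduce the injective map
\[
\Lambda_n(x_{-1},x_0,x_1)=\Bigl(\frac{\log(x_0/x_{-1})}{2\log2},\ \ \log x_{-1}-\frac{\log\Delta}{\log2}\log\frac{x_0}{x_{-1}},\ \ \log x_1\Bigr)
\]
on $(0,\infty)^3$. The equations read $\Phi_n(\theta)=\hat y$, where
\[
\Phi_n(\theta)=\Lambda_n\bigl(V_\theta(\Delta),V_\theta(2\Delta),V_\theta(k_1\Delta)\bigr),\qquad \hat y=\Lambda_n(\hat V_{-1},\hat V_0,\hat V_1).
\]
Let $\Phi(\theta)=(H,\gamma,\log V_\theta(h_1))$. By \eqref{eq:V}, $\Phi$ is an analytic diffeomorphism from $\Theta$ onto $\{0<y_1<1,\ y_3<y_2+2y_1\log h_1\}$. Inverting it amounts to solving one monotone scalar equation. We define $\check\theta_n=(\check a_n,\check H_n,\check\gamma_n)$ as the limit of
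\begin{equation}\label{eq:iter}
\theta^{(0)}=\Phi^{-1}(\hat y),\qquad\theta^{(p+1)}=\Phi^{-1}\bigl(\hat y-(\Phi_n-\Phi)(\theta^{(p)})\bigr).
\end{equation}
If some iterate is undefined, or if there is no limit in $\Theta$, we set $\check\theta_n=(1,\frac12,0)$.

\paragraph{The drift estimators.} For $1\le j,l\le r$ let
\[
\Omega_{jl}(\theta)=4\pi\int_\R w(h_j\lambda)w(h_l\lambda)f_\theta(\lambda)^2d\lambda,\qquad\dot V_j(\theta)=\partial_aV_\theta(h_j)<0 .
\]
The functions $w(h_j\lambda)=6-8\cos(h_j\lambda)+2\cos(2h_j\lambda)$ are linearly independent, as one sees from the highest frequency in a linear relation. So $\Omega$ is positive definite. Put
\[
\omega_r^2=(\dot V^\top\Omega^{-1}\dot V)^{-1},\qquad\beta=\omega_r^2\,\Omega^{-1}\dot V,
\]
so that $\beta\cdot\dot V=1$ and $\beta^\top\Omega\beta=\omega_r^2$. With $m=n-\lceil n/\sqrt T\rceil$, and with $\Pi$ the projection onto $[0,T]$, our estimators are
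\begin{equation}\label{eq:est}
\tilde a_n=\Pi\Bigl(\check a_n+\sum_{j=1}^r\beta_j(\check\theta_n)\bigl(\hat V_j-V_{\check\theta_n}(k_j\Delta)\bigr)\Bigr),\qquad
\tilde b_n=\frac1m\sum_{i=n-m+1}^nX_{t_i}.
\end{equation}
Thus $\tilde b_n$ ignores the observations made before time $\sqrt T$.

\paragraph{Standard errors.} Let $J_n(\theta)$ be the Jacobian matrix of $\theta\mapsto(V_\theta(k_j\Delta))_{j=-1,0,1}$. Linearizing $\tilde a_n$ as a function of $(\hat V_j)$ at $(V_\theta(k_j\Delta))$ gives the linear form
\[
g_n(\theta)\cdot x=\sum_{j=1}^r\beta_jx_j+\Bigl((1,0,0)-\sum_{j=1}^r\beta_j\,\partial_\theta V_\theta(k_j\Delta)\Bigr)J_n(\theta)^{-1}(x_{-1},x_0,x_1)^\top .
\]
Define
\[
s_a(\theta)^2=\Var_\theta\bigl(g_n(\theta)\cdot\hat V(Z)\bigr),\qquad s_b(\theta)^2=\Var_\theta\Bigl(\frac1m\sum_{i=1}^mZ_{t_i}\Bigr),
\]
with $s_a(\theta)=1$ if $J_n(\theta)$ is singular. Both variances are finite sums that can be computed from $\rho_\theta$; see \eqref{eq:wick}. The estimated standard errors are
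\[
\tilde s_a=s_a(\check\theta_n)\vee T^{-1},\qquad\tilde s_b=s_b(\check\theta_n)\vee T^{-1}.
\]

\subsection{Asymptotics of the estimator $\tilde a_n$}

Write $V_j=V_\theta(k_j\Delta)$, and note that $V_j\asymp(k_j\Delta)^{2H}$ by \eqref{eq:V}. Put
\[
F_j=\sqrt{\frac n{k_j}}\Bigl(\frac{\hat V_j(Z)}{V_j}-1\Bigr),\qquad \hat F_j=\sqrt{\frac n{k_j}}\Bigl(\frac{\hat V_j(X)}{V_j}-1\Bigr),\qquad-1\le j\le r .
\]
Let $\Sigma_n(\theta)$ be the covariance matrix of $F$. The next lemma is proved in Appendix~\ref{app:cov}.

\begin{lemma}[Second differences]\label{lem:cov}
Let $H\in(0,1)$.
\begin{enumerate}
\item[(a)] $F_j=\xi^\top A_j\xi-\tr A_j$ with $\|A_j\|\le CT^{-1/2}$, and $\|\hat F_j-F_j\|_2\le CT^{-1/2}$.
\item[(b)] $\Sigma_n(\theta)$ converges to a positive definite matrix $\Sigma$, and for $j,l\ge1$
\[
\Sigma_{jl}=\frac{\Omega_{jl}}{\sqrt{h_jh_l}\,V_\theta(h_j)V_\theta(h_l)} .
\]
\item[(c)] The functions $\Sigma_n$ extend holomorphically to a fixed complex neighbourhood of $\theta$, on which they are bounded uniformly in $n$.
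\end{enumerate}
\end{lemma}

The next lemma shows that the estimators are smooth functions of $z=\hat F/\sqrt T$, uniformly in $n$. Estimating $H$ introduces factors $\log\Delta$, but they always come multiplied by a positive power of $\Delta$.

\begin{lemma}[Smooth representation]\label{lem:rep}
There are $\varepsilon_0>0$ and maps $\mathbf t_n,\mathbf a_n$ on $\{|z|\le\varepsilon_0\}$, with first and second derivatives bounded uniformly in $n$, such that $\mathbf t_n(0)=\theta$, $\mathbf a_n(0)=a$, and
\[
\check\theta_n=\mathbf t_n(\hat F/\sqrt T),\qquad\tilde a_n=\mathbf a_n(\hat F/\sqrt T)\qquad\text{on }\{|\hat F|\le\varepsilon_0\sqrt T\}.
\]
Moreover,
\begin{gather}
D\mathbf t_n(0)z\to\Bigl(\frac{\sqrt{h_1}\,V_\theta(h_1)}{\dot V_1}z_1,0,0\Bigr),\qquad
\nabla\mathbf a_n(0)\cdot z\to\sum_{j=1}^r\beta_j\sqrt{h_j}\,V_\theta(h_j)z_j,\label{eq:lin}\\
Ts_a(\theta)^2=\nabla\mathbf a_n(0)^\top\Sigma_n(\theta)\nabla\mathbf a_n(0)\to\omega_r(\theta)^2 .\label{eq:sa}
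\end{gather}
The first and second derivatives of $Ts_a^2$ are bounded on a fixed neighbourhood of $\theta$, uniformly in $n$.
\end{lemma}

\begin{proof}
For $(\vartheta,z)$ in a small complex neighbourhood of $(\theta,0)$, run the construction of the estimators, without $\Pi$, on the inputs
\[
x_j=V_\vartheta(k_j\Delta)\bigl(1+\sqrt{k_j\Delta}\,z_j\bigr).
\]
For $\vartheta=\theta$ and $z=\hat F/\sqrt T$, these inputs are the $\hat V_j$. We use the branch $\log V_\theta(h)=\gamma+2H\log h+\log v(H,ah)$. Since $\Lambda_n$ turns products into sums, $\hat y$ becomes $y=\Phi_n(\vartheta)+\chi_n(z)$, where
\[
\chi_n(z)=\Lambda_n\bigl(1+\sqrt\Delta\,z_{-1},\ 1+\sqrt{2\Delta}\,z_0,\ 1+\sqrt{k_1\Delta}\,z_1\bigr).
\]
By \eqref{eq:V} and \eqref{eq:vsmall}, the first two components of $\Phi_n-\Phi$ are $O(\Delta^2|\log\Delta|)$. The third tends to zero because $k_1\Delta\to h_1$. The first two components of $\chi_n$ are $O(\sqrt\Delta\,|\log\Delta|)$. Hence, uniformly on fixed complex neighbourhoods,
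\[
\Phi_n\to\Phi,\qquad\chi_n(z)\to\chi(z):=\bigl(0,0,\log(1+\sqrt{h_1}\,z_1)\bigr).
\]
By Cauchy's estimates all derivatives converge on smaller neighbourhoods. In particular $J_n$ is invertible near $\theta$.

In the variables $y^{(p)}=\Phi(\theta^{(p)})$, the iteration \eqref{eq:iter} is
\[
y^{(0)}=y,\qquad y^{(p+1)}=y-E_n(y^{(p)}),\qquad E_n=(\Phi_n-\Phi)\circ\Phi^{-1}.
\]
Both $E_n$ and $DE_n$ tend to zero uniformly on a closed complex ball with center $\Phi(\theta)$ and some radius $\varepsilon$. Shrink the neighbourhood of $(\theta,0)$ so that $y$ and $\Phi(\vartheta)$ lie within $\varepsilon/2$ of $\Phi(\theta)$ for large $n$. The iteration is then a contraction of the ball. Its limit $\mathbf t_n(\vartheta,z)=\lim_p\theta^{(p)}$ is holomorphic, as a uniform limit of holomorphic maps, and is real for real arguments. Uniqueness of the fixed point gives $\mathbf t_n(\vartheta,0)=\vartheta$. Also, uniformly,
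\[
\mathbf t_n(\vartheta,z)\to\mathbf t(\vartheta,z):=\Phi^{-1}\bigl(\Phi(\vartheta)+\chi(z)\bigr).
\]
The output $\mathbf a_n(\vartheta,z)$ of \eqref{eq:est} is therefore holomorphic, and it converges uniformly to
\[
\mathbf t^{(1)}+\sum_{j=1}^r\beta_j(\mathbf t)\bigl(V_\vartheta(h_j)(1+\sqrt{h_j}\,z_j)-V_{\mathbf t}(h_j)\bigr),
\]
where $\mathbf t^{(1)}$ is the first component of $\mathbf t$. This is close to $a$, so $\Pi$ is inactive for real arguments.

The maps in the statement are obtained by setting $\vartheta=\theta$. Cauchy's estimates give the bounds on their derivatives and allow us to differentiate the limits. Only $\mathbf t^{(1)}$ depends on $z$, and $V_{\mathbf t}(h_1)=V_\vartheta(h_1)(1+\sqrt{h_1}z_1)$. Together with $\beta\cdot\dot V=1$, this yields \eqref{eq:lin}. By the chain rule,
\[
Ts_a(\vartheta)^2=\nabla_z\mathbf a_n(\vartheta,0)^\top\,\Sigma_n(\vartheta)\,\nabla_z\mathbf a_n(\vartheta,0).
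\]
By Lemma~\ref{lem:cov}(b), at $\vartheta=\theta$ this tends to $\beta^\top\Omega\beta=\omega_r^2$. Lemma~\ref{lem:cov}(c) and Cauchy's estimates give the last assertion.
\end{proof}

\subsection{Asymptotics of the estimator $\tilde b_n$}

Put $\tau_n^2=T^{2H-2}+\Delta^{1+2H}/T$.

\begin{lemma}[Sample means]\label{lem:mean}
\begin{enumerate}
\item[(a)] Let $k$ be an integer with $S=k\Delta\ge1$. Locally uniformly in $\theta$,
\[
\Var\Bigl(\frac1k\sum_{i=1}^kZ_{t_i}\Bigr)=\frac{\sigma^2}{a^2}S^{2H-2}+\alpha\,\frac{\Delta^{1+2H}}S+O(S^{-2}),\qquad\text{where }\alpha\asymp1 .
\]
In particular $s_b(\theta)\asymp\tau_n$.
\item[(b)] On a fixed real neighbourhood of $\theta$, $|\nabla\log s_b|\le C\log T$ and $\|\nabla^2\log s_b\|\le C\log^2T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The variance equals $\int_\R K_kf=\int_IK_kf^\Delta$, where
\[
K_k(\lambda)=\frac{\sin^2(S\lambda/2)}{k^2\sin^2(\Delta\lambda/2)}\in[0,1].
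\]
Since $\int_IK_k=2\pi/S$, the contribution of $f^\Delta-f$ is the middle term, by \eqref{eq:alias}. The function $\sin^{-2}x-x^{-2}$ is bounded on $[-\frac\pi2,\frac\pi2]$. So, uniformly on $\R$,
\[
K_k(\lambda)\mathbf 1_I(\lambda)=\frac{|e^{\ii S\lambda}-1|^2}{S^2\lambda^2}+O(k^{-2}).
\]
Integrate this against $f$, using $a^2f(\lambda)/\lambda^2=\sigma^2c_H|\lambda|^{-1-2H}-f(\lambda)$, the identity \eqref{eq:cH}, and $\int f<\infty$.

(b) For $\vartheta$ near $\theta$, a derivative of $f_\vartheta$ in $\vartheta$ of order $p\le2$ is bounded by $C(1+|\log|\lambda||)^pf_\vartheta$. We integrate this bound against $K_m$. The range $T^{-M}\le|\lambda|\le T^M$ contributes at most $C_M(\log T)^ps_b(\vartheta)^2$. For a large fixed $M$, the remaining range contributes at most $CT^{-2}$, because $K_m\le1$. By (a), $T^{-2}\le Cs_b(\vartheta)^2$. Thus the derivatives of $s_b^2$ of order $p$ are at most $C(\log T)^ps_b^2$, which proves (b).
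\end{proof}

\subsection{Berry--Ess\'een bounds}

\begin{theorem}[Berry--Ess\'een bounds, unknown $H$ and $\sigma$]\label{thm:main}
Let $a,\sigma>0$, $b\in\R$ and $H\in(0,1)$. Assume only that $\Delta_n\to0$ and $T_n\to\infty$. Then $T_ns_a(\theta)^2\to\omega_r^2$ and $s_b(\theta)\asymp\tau_n$, and there is $C$ such that for all large $n$:
\begin{enumerate}
\item[(i)] $\displaystyle\D\Bigl(\Bigl(\frac{\tilde a_n-a}{s_a(\theta)},\frac{\tilde b_n-b}{s_b(\theta)}\Bigr),N_2\Bigr)\le\frac C{\sqrt{T_n}}$;
\item[(ii)] $\displaystyle\D\Bigl(\frac{\tilde a_n-a}{\tilde s_a},N\Bigr)\le\frac C{\sqrt{T_n}}$;
\item[(iii)] $\displaystyle\D\Bigl(\frac{\tilde b_n-b}{\tilde s_b},N\Bigr)\le\frac{C\log^2T_n}{T_n}$.
\end{enumerate}
The same bounds hold in the total variation, Kolmogorov and Wasserstein distances.
\end{theorem}

\begin{proof}
The statements on $s_a$ and $s_b$ are contained in Lemmas~\ref{lem:rep} and~\ref{lem:mean}. Put
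\[
\eta=T^{-1/2},\qquad U=\Sigma_n^{-1/2}\hat F,\qquad G=(\tilde b_n-b)/s_b(\theta).
\]
By \eqref{eq:XZ} and Lemma~\ref{lem:mean}(a), $G$ is Gaussian and differs from a standard Gaussian variable by at most $CTe^{-a\sqrt T}$ in $L^2$. With Lemma~\ref{lem:cov}(a,b), this shows that $W=(U,G)$ is $\eta$-regular. Since $0\le\tilde a_n\le T$ and $\tilde s_a,\tilde s_b\ge1/T$, each statistic in the theorem has sixth moment bounded by a fixed power of $T$.

We now work on the event $\{|U|\le\eta^{-1/4}\}$. There $z=\eta\Sigma_n^{1/2}U$ tends to zero uniformly, so Lemma~\ref{lem:rep} applies.

(i) By Taylor's formula,
\begin{equation}\label{eq:taylor}
\frac{\tilde a_n-a}{s_a(\theta)}=L_1U+R(U),\qquad L_1=\frac{\nabla\mathbf a_n(0)^\top\Sigma_n^{1/2}}{\sqrt T\,s_a(\theta)},
\end{equation}
with $|R(u)|\le C\eta|u|^2$ and $|\nabla R(u)|\le C\eta|u|$. By \eqref{eq:sa}, $L_1$ is a unit vector. Apply Lemma~\ref{lem:delta}(a) with $L(u,y)=(L_1u,y)$.

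(ii) By Lemma~\ref{lem:rep}, the ratio $s_a(\theta)/s_a(\mathbf t_n(\eta\Sigma_n^{1/2}u))$ equals $1+O(\eta|u|)$, and its gradient in $u$ is $O(\eta)$. In particular $\tilde s_a=s_a(\check\theta_n)$. Multiplying \eqref{eq:taylor} by this ratio preserves its form and the bounds on $R$. So Lemma~\ref{lem:delta}(a) applies again.

(iii) Let $\zeta=\eta\log T$ and
\[
\ell(u)=\log s_b(\theta)-\log s_b\bigl(\mathbf t_n(\eta\Sigma_n^{1/2}u)\bigr).
\]
Lemmas~\ref{lem:rep} and~\ref{lem:mean}(b) give $\ell(0)=0$, $|\nabla\ell|\le C\zeta$ and $\|\nabla^2\ell\|\le C\zeta^2$. In particular $s_b(\check\theta_n)\ge cT^{H-1}>T^{-1}$. Hence $(\tilde b_n-b)/\tilde s_b=Ge^{\ell(U)}$. By Lemma~\ref{lem:delta}(b) and \eqref{eq:gauss}, its distance to $N$ is at most $C\zeta^2+CTe^{-a\sqrt T}$.
\end{proof}

\begin{corollary}[Confidence intervals]
Under the same assumptions, uniformly in $x\in\R$,
\begin{align*}
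\Prob(a\le\tilde a_n+x\tilde s_a)&=\Prob(N\le x)+O(T_n^{-1/2}),\\
\Prob(b\le\tilde b_n+x\tilde s_b)&=\Prob(N\le x)+O(T_n^{-1}\log^2T_n).
\end{align*}
\end{corollary}

\subsection{Optimality}

We first compare variances. For $H<\frac34$ let
\[
\omega_*^2=\frac{4\pi\int_\R f^2}{(\partial_a\rho_\theta(0))^2}.
\]
By Plancherel's identity, this is the asymptotic variance of $\hat a_n$ found in \cite{Douissi}.

\begin{proposition}[The variance of $\tilde a_n$]\label{prop:eff}
For every choice of lags, $\omega_r^2\ge2a$. If $(h_j)_{j\ge1}$ is dense in $(0,\infty)$, then $\omega_r^2\downarrow2a$ as $r\to\infty$, uniformly on compact subsets of $\Theta$. On the other hand, $\omega_*^2>2a$ for all $H<\frac34$ with $H\ne\frac12$.
\end{proposition}

\begin{proof}
We work with even functions in $L^2(\R)$. Let $\phi=\partial_a\log f=-2a/(a^2+\lambda^2)$, so that $\int\phi^2=2\pi/a$. The matrix $\Omega/(4\pi)$ is the Gram matrix of the functions $w(h_j\cdot)f$, and $\dot V_j=\langle w(h_j\cdot)f,\phi\rangle$. If $P_r$ is the orthogonal projection onto their span, then
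\[
\omega_r^{-2}=\frac1{4\pi}\int(P_r\phi)^2\le\frac1{2a}.
\]
Likewise $\omega_*^{-2}=\langle f,\phi\rangle^2/(4\pi\int f^2)\le1/(2a)$. Equality requires $f$ to be proportional to $\phi$, that is, $H=\frac12$.

It remains to show that $P_r\phi\to\phi$; uniformity then follows from Dini's theorem. Let $g\in L^2$ be even and orthogonal to all the $w(h_j\cdot)f$. Put
\[
\Psi(h)=\int|e^{\ii h\lambda}-1|^2f(\lambda)g(\lambda)\,d\lambda .
\]
Since $(\lambda^2\wedge1)fg$ is integrable, dominated convergence shows that $\Psi$ is continuous and that $\Psi(h)=o(h^2)$ as $h\to\infty$. Orthogonality means $\Psi(2h_j)=4\Psi(h_j)$, so $\Psi(2h)=4\Psi(h)$ for all $h$. Thus $\Psi(h)=4^{-p}\Psi(2^ph)\to0$ as $p\to\infty$, and $\Psi=0$. Therefore, for all $h$,
\[
0=\Psi(h+1)-2\Psi(h)+\Psi(h-1)=2\int\cos(h\lambda)\,|e^{\ii\lambda}-1|^2f(\lambda)g(\lambda)\,d\lambda .
\]
Uniqueness of the Fourier transform gives $g=0$.
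\end{proof}

\begin{proposition}[The rate of $\tilde b_n$]\label{prop:minimax}
Suppose that $\theta$ is known. There is $c>0$ such that, for all large $n$, every $b_0\in\R$ and every estimator $b^*$ based on $X_{t_0},\dots,X_{t_n}$,
\[
\max_{b\in\{b_0,\,b_0+2c\tau_n\}}\Prob_b\bigl(|b^*-b|\ge c\tau_n\bigr)\ge\tfrac14 .
\]
\end{proposition}

\begin{proof}
The vector $(X_{t_i})_{1\le i\le n}$ is Gaussian with mean $b\kappa$, where $\kappa_i=1-e^{-at_i}$. Its covariance $\mathsf C$ does not depend on $b$. Given $x\in\R^n$, put $x_0=-\sum_{i\ge1}x_ie^{-at_i}$ and $P(\lambda)=\sum_{i=0}^nx_ie^{\ii t_i\lambda}$. By \eqref{eq:XZ}, $x^\top\mathsf Cx=\int_\R|P|^2f$, and $P(0)=x\cdot\kappa$. By \eqref{eq:alias}, Parseval's identity and Cauchy--Schwarz,
\[
x^\top\mathsf Cx=\int_I|P|^2f^\Delta\ge c\Delta^{2H}\sum_{i=0}^nx_i^2\ge c\,\frac{\Delta^{1+2H}}T\,P(0)^2 .
\]
In particular $\mathsf C$ is invertible. Next take a Schwartz function $\psi$ with $\int e^{\ii t\lambda}\psi(\lambda)d\lambda=1$ for $t\in[0,1]$. Then $P(0)=\int P(\lambda)T\psi(T\lambda)d\lambda$, so
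\[
P(0)^2\le x^\top\mathsf Cx\int_\R\frac{T^2|\psi(T\lambda)|^2}{f(\lambda)}\,d\lambda\le CT^{2-2H}\,x^\top\mathsf Cx .
\]
The two bounds give $x^\top\mathsf Cx\ge c_0\tau_n^2(x\cdot\kappa)^2$ for some $c_0>0$. Taking $x=\mathsf C^{-1}\kappa$, we get $\kappa^\top\mathsf C^{-1}\kappa\le(c_0\tau_n^2)^{-1}$.

The Kullback--Leibler divergence between the two laws in the statement is therefore at most $2c^2/c_0$. For small $c$, Pinsker's inequality bounds their total variation distance by $\frac12$. The two events $\{|b^*-b|<c\tau_n\}$ are disjoint, so the two error probabilities sum to at least $\frac12$.
\end{proof}

Finally, the order $T^{-1/2}$ cannot be improved in both (i) and (ii) of Theorem~\ref{thm:main}.

\begin{proposition}
Let $Y=(\tilde a_n-a)/s_a(\theta)$ and $Y'=(\tilde a_n-a)/\tilde s_a$. For each $(H,\sigma)$ and all $a$ outside a discrete subset of $(0,\infty)$, we have $\dTV(Y,N)+\dTV(Y',N)\asymp T^{-1/2}$. The same holds for $\dW$.
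\end{proposition}

\begin{proof}
The function $a\mapsto\omega_r$ is analytic, and it is not constant because $\omega_r^2\ge2a$. So $\partial_a\omega_r\ne0$ outside a discrete set. The functions $Ts_a^2$ converge pointwise to $\omega_r^2$ and have bounded second derivatives near $\theta$. Hence $\nabla\log s_a(\theta)\to\nabla\log\omega_r(\theta)$. In the notation of the proof of Theorem~\ref{thm:main}, on $\{|U|\le\eta^{-1/4}\}$,
\[
Y'-Y=-\eta\,(L_1U)\ \nabla\log s_a(\theta)\cdot D\mathbf t_n(0)\hat F+O(\eta^2|U|^3).
\]
The complementary event contributes $O(\eta^2)$ to the expectations. By \eqref{eq:lin} and Lemma~\ref{lem:cov},
\[
\sqrt T\,\E(Y'-Y)\to-\frac{(\Omega\beta)_1}{\omega_r\dot V_1}\,\partial_a\log\omega_r=-\partial_a\omega_r .
\]
Thus $|\E Y|+|\E Y'|\ge cT^{-1/2}$. Lemma~\ref{lem:lower} and Theorem~\ref{thm:main} finish the proof.
\end{proof}

\section{Berry--Ess\'een bounds for $(\hat a_n,\hat b_n)$}\label{sec:old}

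In this section $\sigma=1$ and $H<\frac34$ is known. The estimators of \cite{Douissi} are
\[
\hat b_n=\frac1n\sum_{i<n}X_{t_i},\qquad\bar Q_n=\frac1n\sum_{i<n}X_{t_i}^2-\hat b_n^2,\qquad\hat a_n=\Bigl(\frac{\bar Q_n}{H\Gamma(2H)}\Bigr)^{-1/(2H)},
\]
and $\rho(0)=H\Gamma(2H)a^{-2H}$. We use \cite[Proposition~5.6]{Douissi}: for each $p\ge1$, $\E\bar Q_n^{-p}$ is bounded for large $n$. Put $\nu=T^{-1/2+(2H-1)_+}$ and
\begin{align*}
Y_a&=\sqrt T(\hat a_n-a)/\omega_*,&\varepsilon_a&=\nu+\Delta^{1+2H},\\
Y_b&=aT^{1-H}(\hat b_n-b),&\varepsilon_b&=T^{-H}+T^{1-2H}\Delta^{1+2H}.
\end{align*}

\begin{theorem}[Exact joint rate]\label{thm:old}
We have $\D(Y_a,N)\le C\varepsilon_a$. The variable $Y_b$ converges in law to $N$ if and only if $\varepsilon_b\to0$. In that case
\[
\D(Y_b,N)\le C\varepsilon_b,\qquad\D\bigl((Y_a,Y_b),N_2\bigr)\le C(\varepsilon_a+\varepsilon_b).
\]
If moreover $b\ne0$, then
\[
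\dTV\bigl((Y_a,Y_b),N_2\bigr)\asymp\dW\bigl((Y_a,Y_b),N_2\bigr)\asymp
\begin{cases}T^{-H}+T^{1-2H}\Delta^{1+2H}&\text{if }0<H\le\frac12,\\[2pt] T^{2H-3/2}+\Delta^{1+2H}&\text{if }\frac12<H<\frac34.\end{cases}
\]
\end{theorem}

\begin{proof}
The decay of $\rho$ gives
\begin{equation}\label{eq:rowsum}
\frac1n\sum_{|p|<n}|\rho(p\Delta)|\le\frac{C\nu}{\sqrt T},\qquad\Delta\sum_{p\in\mathbb Z}\Bigl(\frac{|p|}n\wedge1\Bigr)\rho(p\Delta)^2\le C\nu^2 .
\end{equation}

\emph{The estimator $\hat b_n$.} By \eqref{eq:XZ}, $\hat b_n-b=\frac1n\sum_{i<n}Z_{t_i}-e_n(b+Z_0)$, where $e_n=\frac1n\sum_{i<n}e^{-at_i}\sim(aT)^{-1}$. So $Y_b$ is Gaussian. By Lemma~\ref{lem:mean}(a) and \eqref{eq:rowsum},
\begin{equation}\label{eq:Yb}
\E Y_b=-(b+o(1))T^{-H},\qquad\Var Y_b=1+a^2\alpha T^{1-2H}\Delta^{1+2H}+O(T^{-2H}+T^{-1}),
\end{equation}
with $\alpha\asymp1$. With \eqref{eq:gauss}, this proves the claims about $Y_b$ alone.

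\emph{The estimator $\hat a_n$.} Let $\varsigma^2=4\pi\int f^2$ and
\[
U=\frac{\sqrt T}\varsigma\bigl(\bar Q_n-\rho(0)\bigr),\qquad U^0=\frac{\sqrt T}{\varsigma n}\sum_{i<n}\bigl(Z_{t_i}^2-\rho(0)\bigr).
\]
Since $\bar Q_n=\frac1n\sum_{i<n}(X_{t_i}-b)^2-(\hat b_n-b)^2$, equation \eqref{eq:XZ} gives
\begin{equation}\label{eq:UU}
\bigl\|U-U^0+\varsigma^{-1}\sqrt T(\hat b_n-b)^2\bigr\|_2\le C\sqrt T\,e_n\le CT^{-1/2}.
\end{equation}
By \eqref{eq:Yb}, it follows that $\|U-U^0\|_2\le C\nu$. By \eqref{eq:rowsum}, the matrix of the quadratic form $U^0$ has operator norm at most $C\nu$. By \eqref{eq:rowsum} and Parseval's identity,
\[
\varsigma^2\Var U^0=2\Delta\sum_{|p|<n}\Bigl(1-\frac{|p|}n\Bigr)\rho(p\Delta)^2=4\pi\int_I(f^\Delta)^2+O(\nu^2).
\]
Now
\[
\int_I(f^\Delta)^2-\int_\R f^2=2\int_If\,(f^\Delta-f)+\int_I(f^\Delta-f)^2-\int_{\R\setminus I}f^2 .
\]
By \eqref{eq:alias}, the first term on the right is $\asymp\Delta^{1+2H}$ and the other two are $O(\Delta^{1+4H})$. Therefore
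\begin{equation}\label{eq:varU}
\Var U^0=1+\alpha'\Delta^{1+2H}+O(\nu^2),\qquad\alpha'\asymp1 .
\end{equation}
Thus $U$, paired with an independent standard Gaussian variable, is $\varepsilon_a$-regular. If $\varepsilon_b\to0$, then $(U,Y_b)$ is $(\varepsilon_a+\varepsilon_b)$-regular.

On $\{|U|\le T^{1/4}\}$, Taylor's formula gives $Y_a=-U+R(U)$, with $|R(u)|\le CT^{-1/2}u^2$ and $|R'(u)|\le CT^{-1/2}|u|$. The complementary event has probability $O(T^{-M})$ for every $M$. Using the negative moments of $\bar Q_n$, we obtain
\begin{equation}\label{eq:YU}
\|Y_a+U\|_6\le CT^{-1/2}.
\end{equation}
In particular $\E Y_a^6\le C$. Lemma~\ref{lem:delta}(a) now gives the two remaining upper bounds.

\emph{Lower bounds.} It is enough to bound one marginal distance from below. If $H\le\frac12$, then $\varepsilon_a\le\varepsilon_b$. Since $b\ne0$, \eqref{eq:Yb} gives $|\E Y_b|+|\E Y_b^2-1|\ge c\varepsilon_b$. If $H>\frac12$, then $\varepsilon_b\le\varepsilon_a$ and $T^{-1/2}=o(\nu)$. By \eqref{eq:Yb}--\eqref{eq:YU},
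\[
\E Y_a\ge c\nu,\qquad\E Y_a^2-1\ge c\Delta^{1+2H}-C\nu .
\]
Hence $|\E Y_a|+|\E Y_a^2-1|\ge c\varepsilon_a$. In both cases Lemma~\ref{lem:lower} applies.
\end{proof}

\section{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Covariance of the second differences (proof of Lemma~\ref{lem:cov})}\label{app:cov}

Note that $k_j\Delta\le C$ and $n_j/n\to1$. For $p\in\mathbb Z$,
\begin{gather*}
c_{jl}(p):=\E[\delta_jZ_{i+p}\,\delta_lZ_i]=\int_Ie^{\ii p\Delta\lambda}\psi_{jl}(\lambda)\,d\lambda,\\
\psi_{jl}(\lambda):=(e^{\ii k_j\Delta\lambda}-1)^2(e^{-\ii k_l\Delta\lambda}-1)^2f^\Delta(\lambda).
\end{gather*}

\emph{(a)} The function $w(u)|u|^{-1-2H}$ is bounded. So \eqref{eq:alias} gives $0\le\psi_{jj}\le C(k_j\Delta)^{1+2H}$. The Toeplitz covariance matrix of $(\delta_jZ_i)_{i<n_j}$ therefore has norm at most
\[
\frac{2\pi}\Delta\sup_I\psi_{jj}\le Ck_jV_j .
\]
The nonzero eigenvalues of $A_j$ are those of this matrix, multiplied by $\sqrt{n/k_j}/(n_jV_j)$. Hence
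\begin{equation}\label{eq:A}
A_j\ge0,\qquad\|A_j\|\le C\sqrt{k_j/n}\le CT^{-1/2},\qquad\tr A_j=\sqrt{n/k_j}.
\end{equation}
Next put $h=k_j\Delta$. By \eqref{eq:XZ},
\[
\delta_jX_i-\delta_jZ_i=-(1-e^{-ah})^2e^{-at_i}(b+Z_0).
\]
H\"older's inequality gives $\|(\delta_jX_i)^2-(\delta_jZ_i)^2\|_2\le Ch^{2+H}e^{-at_i}$. Since $n_j^{-1}\sum_ie^{-at_i}\le C/T$,
\[
\|\hat F_j-F_j\|_2\le C\sqrt{T/h}\;h^{-2H}h^{2+H}T^{-1}=Ch^{3/2-H}T^{-1/2}\le CT^{-1/2}.
\]

\emph{(b)} Wick's formula and Parseval's identity give
\begin{equation}\label{eq:wick}
\Sigma_{n,jl}=\frac2{\sqrt{k_jk_l}\,V_jV_l}\sum_p\pi_{jl}(p)\,c_{jl}(p)^2,\qquad\sum_p|c_{jl}(p)|^2=\frac{2\pi}\Delta\int_I|\psi_{jl}|^2 ,
\end{equation}
where
\[
\pi_{jl}(p)=\frac n{n_jn_l}\,\#\{(i,i'):0\le i<n_j,\ 0\le i'<n_l,\ i-i'=p\}.
\]
These weights lie in $[0,2]$. For each $M$ they tend to $1$ uniformly in $|p|\Delta\le M$. There are three cases.

Let $j,l\ge1$. By \eqref{eq:alias}, $\psi_{jl}\mathbf 1_I$ is dominated by $C(1\wedge|\lambda|^{-1-2H})$. It converges pointwise, hence in $L^1\cap L^2$, to $\psi^\infty=(e^{\ii h_j\lambda}-1)^2(e^{-\ii h_l\lambda}-1)^2f$. Let $c^\infty(t)=\int e^{\ii t\lambda}\psi^\infty(\lambda)d\lambda$. The $L^1$ and $L^2$ convergences give, respectively,
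\[
\Delta\sum_{|p|\Delta\le M}c_{jl}(p)^2\to\int_{-M}^M(c^\infty)^2,\qquad\Delta\sum_pc_{jl}(p)^2\to2\pi\int_\R|\psi^\infty|^2=\int_\R(c^\infty)^2 .
\]
So the terms with $|p|\Delta>M$ are negligible as $n\to\infty$ and then $M\to\infty$, and the weights can be replaced by $1$. Since $4\pi\int|\psi^\infty|^2=\Omega_{jl}$, we obtain the stated limit. This block is positive definite because $\Omega$ is.

Let $j,l\le0$. The functions $\Delta^{-1-2H}\psi_{jl}(u/\Delta)$ are uniformly bounded on $[-\pi,\pi]$. They converge almost everywhere to
\[
(e^{\ii k_ju}-1)^2(e^{-\ii k_lu}-1)^2f^*(u),\qquad f^*(u)=\sigma^2c_H\sum_{p\in\mathbb Z}|u+2\pi p|^{-1-2H}.
\]
Thus $\Delta^{-2H}c_{jl}$ converges in $\ell^2(\mathbb Z)$. Also $\Delta^{-2H}V_j\to e^\gamma k_j^{2H}$. By \eqref{eq:wick}, this block converges to the Gram matrix in $L^2(-\pi,\pi)$ of positive multiples of $w(u)f^*(u)$ and $w(2u)f^*(u)$. These two functions are linearly independent.

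Let $j\le0<l$. By \eqref{eq:A},
\[
0\le\Sigma_{n,jl}=2\tr(A_jA_l)\le2\|A_j\|\tr A_l\le C\sqrt{k_j/k_l}\to0 .
\]
So the limit $\Sigma$ is block diagonal and positive definite.

\emph{(c)} Let $\vartheta$ lie in a small complex neighbourhood of $\theta$, and let $H'$ be the real part of its Hurst component. Then $|f^\Delta_\vartheta(\lambda)|\le C|\lambda|^{-1-2H'}$ on $I$. Also $|V_\vartheta(k_j\Delta)|\ge c(k_j\Delta)^{2H'}$, by \eqref{eq:vsmall} if $j\le0$ and by continuity if $j\ge1$. The first formula in \eqref{eq:wick} thus defines a holomorphic extension of $\Sigma_n$. By Cauchy--Schwarz and scaling,
\[
\int_I|\psi_{jl}|^2\le C\int_\R w(k_j\Delta\lambda)\,w(k_l\Delta\lambda)\,|\lambda|^{-2-4H'}d\lambda\le C(k_jk_l\Delta^2)^{1/2+2H'} .
\]
Inserting this in \eqref{eq:wick} gives $|\Sigma_{n,jl}(\vartheta)|\le C$. \qed

\subsection{Densities of regular vectors (proof of Proposition~\ref{prop:density})}\label{app:density}

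Write $W_j=\mu_j+\mathsf v_j\cdot\xi+\xi^\top B_j\xi-\tr B_j$ for $1\le j\le q+1$, with $B_{q+1}=0$. Regularity implies that $|\mu|\le C\eta$, that $|\mathsf v_{q+1}|^2=1+O(\eta)$, and that for $j,l\le q$
\[
|\mathsf v_j|+\|B_j\|+|2\tr(B_jB_l)-\delta_{jl}|\le C\eta .
\]
In particular the covariance matrix of $W$ is $I_{q+1}+O(\eta)$.

For $t=(u,t')\in\R^q\times\R$, put $B=\sum_jt_jB_j$ and $\mathsf v=\sum_jt_j\mathsf v_j$. We diagonalize $B$ and use the scalar identities
\begin{gather*}
\E e^{\ii\lambda(N^2-1)+\ii yN}=(1-2\ii\lambda)^{-1/2}\exp\Bigl(-\ii\lambda-\frac{y^2}{2(1-2\ii\lambda)}\Bigr),\\
-\tfrac12\log(1-2\ii\lambda)-\ii\lambda=-\lambda^2-4\ii\int_0^1\frac{s^2\lambda^3}{1-2\ii s\lambda}\,ds .
\end{gather*}
They give $\E e^{\ii t\cdot W}=e^{K(t)}$, where
\[
K(t)=\ii\mu\cdot t-\tfrac12\Var(t\cdot W)-4\ii\int_0^1s^2\tr\bigl[B^3(1-2\ii sB)^{-1}\bigr]ds-\ii\,\mathsf v^\top B(1-2\ii B)^{-1}\mathsf v .
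\]

\emph{The exponent.} The resolvents above have norm at most one. Differentiating a resolvent inserts a factor $B_j$ and another resolvent. Each derivative of the trace is thus a sum of traces with at least three factors from $B,B_1,\dots,B_q$, of which at most three equal $B$. We bound two of these factors in Hilbert--Schmidt norm and the others in operator norm. The last term of $K$ is bounded using operator norms alone. For each multi-index $\alpha$ this yields
\begin{equation}\label{eq:K}
\bigl|\partial^\alpha\bigl(K(t)+\tfrac12|t|^2\bigr)\bigr|\le C_\alpha\,\eta\,(1+|t|)^3,\qquad t\in\R^{q+1}.
\end{equation}

\emph{Decay.} Fix $L\ge1$ and put $E=1+|u|^2/(8L)$. For large $n$, the eigenvalues $\lambda_k$ of $B$ satisfy $4\lambda_k^2\le E-1$ and $\sum_k4\lambda_k^2\ge|u|^2$. Concavity of the logarithm then gives $\sum_k\log(1+4\lambda_k^2)\ge8L\log E$. Consequently
\[
|e^{K(t)}|\le\prod_k(1+4\lambda_k^2)^{-1/4}\exp\Bigl(-\frac{|\mathsf v|^2}{2E}\Bigr)\le C_L\,E^{-2L}\,E^{L}(1+|\mathsf v|^2)^{-L}.
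\]
Since $|\mathsf v|\ge|t'|/2-|u|$, we conclude that
\begin{equation}\label{eq:decay}
|e^{K(t)}|\le C_L(1+|t|)^{-2L}.
\end{equation}

\emph{Inversion.} For complex $z,z'$ we have $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$. With the chain rule, \eqref{eq:K} and \eqref{eq:decay}, this gives
\[
\bigl|\partial^\alpha\bigl(e^{K(t)}-e^{-|t|^2/2}\bigr)\bigr|\le C_{\alpha,L}\,\eta\,(1+|t|)^{3|\alpha|+3-2L}.
\]
Let $M$ be an integer and choose $2L>3M+q+5$. For $|\alpha|\le M$ the right side is then integrable, even after multiplication by $1+|t|$. Fourier inversion and up to $M$ integrations by parts give the stated bounds on $p_W-\varphi$ and on its gradient. \qed

\end{document}
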